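# A Gap Theorem for Linear Complementarity Problems with Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

No polynomial time algorithm is known for the linear complementarity problem (LCP) with a sufficient matrix. One might attribute this to matrices near the boundary of the class, whose tableaux contain zero or tiny pivot elements. We prove that the full difficulty is already present deep inside the class.

For every fixed $0<\eta<1$, every rational sufficient LCP reduces in polynomial time to an LCP with a matrix $I+E$ of order $N$, where the entries of $E$ and its sign-real spectral radius $\rho(E)$ are at most $N^{\eta-1}$ in absolute value. Every pivot element that a criss-cross algorithm can meet on this problem has absolute value $1+O(N^{\eta-1})$. The reduction remains valid when the entries of the diagonal part $I$ and of the right-hand side are multiplied by arbitrary factors between $1/2$ and $2$. It extends to arbitrary rational matrices in the sense of Existentially Polynomial (EP) theorems.

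In the other direction, problems with $\rho(E)<1$ can be solved in time $2^{O(N\rho(E))}$ times a polynomial. Hence the exponent $\eta-1$ cannot be lowered to $-1$ unless all sufficient LCPs are polynomially solvable. We also reduce to sufficient LCPs a class of nonlinear complementarity problems. They consist of a $P_0$-matrix and strictly increasing, separable, piecewise linear terms whose exponentially many pieces are described by circuits.

Mathematics Subject Classification: **90C33, 90C60, 15B48.**

## 1 Introduction

For $M\in\mathbb Q^{n\times n}$ and $\mathbf q\in\mathbb Q^n$, the linear complementarity problem $\mathrm{LCP}(M,\mathbf q)$ asks for vectors $\mathbf u,\mathbf v$ with

$$-M\mathbf u+\mathbf v=\mathbf q,\qquad \mathbf u\,\mathbf v=\mathbf 0,\qquad \mathbf u,\mathbf v\ge\mathbf 0, \tag{1}$$

where the product of two vectors is taken componentwise.

The sufficient matrices of Cottle, Pang and Venkateswaran [3] are the natural domain of the criss-cross method, as den Hertog, Roos and Terlaky [14] showed. Fukuda, Namiki and Tamura [9] made the method applicable to every matrix: it solves the problem, solves its dual, or certifies that the matrix is not sufficient. Csizmadia, Illés and Nagy [4] extended this to all $\mathbf s$-monotone index selection rules, partly to gain the freedom to avoid numerically unstable pivots. It is open whether any algorithm reaches one of these three outcomes in polynomial time.

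The known general bounds depend on the *handicap*, which measures the failure of positive semidefiniteness. Kojima, Megiddo, Noma and Yoshise [16] obtained a running time linear in the handicap, and Illés, M. Nagy and Terlaky [15] gave an EP version for a prescribed bound on it. E.-Nagy and Végh [6] replaced the handicap by its best value under row scaling. Ma, Végh and Vladu [17] reduced the dependence to a square root.

A different question is whether it helps to be far from the boundary of the class. Rump's *sign-real spectral radius* $\rho$ measures this: $M$ is a $P$-matrix exactly when its Cayley transform $(I+M)^{-1}(I-M)$ exists and has $\rho<1$ [18, 19]. The parameter resembles the discount factor of a turn-based stochastic game, and such games are polynomially solvable when the discount factor stays away from one [12]. One may hope for the same behaviour here. One may also hope that well-sized pivot elements, or random noise on the diagonal, make the problem easier.

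This paper shows that each of these hopes, if realized, would solve all sufficient LCPs in polynomial time (randomized, in the case of noise). Fix $0<\eta<1$. All data are rational.

1. **Gap theorem (Theorems 1 and 2).** Sufficient LCPs are polynomial time equivalent to the problems $\mathrm{LCP}(I+E,-\mathbf 1)$ of order $N$ with $\rho(E)<N^{\eta-1}$ and $|E_{ab}|\le N^{\eta-1}$. The reduction tolerates constant-factor changes of the diagonal part $I$ and of the right-hand side. It also has an EP form for arbitrary matrices.
2. **Recognition (Theorem 3).** It is co-NP-hard to distinguish these matrices from matrices with a negative principal minor. Thus approximating $\rho$ within a factor $N^{1-\eta}$ is NP-hard, whereas Rump's inequality gives a factor $6N$.
3. **An algorithm below the gap (Theorem 4).** If $\rho(E)<1$, then $\mathrm{LCP}(I+E,\mathbf q)$ can be solved in time $2^{O(N\rho(E))}$ times a polynomial. This is polynomial for $\rho(E)=O(\log N/N)$.
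4. **Nonlinear problems (Theorem 5).** A complementarity problem with a $P_0$-matrix and strictly increasing, separable, piecewise linear terms given by circuits reduces to one $P$-matrix LCP. So does the switching problem ARRIVAL [5] (Corollary 6.1).

The reductions rest on one observation. A monotone relation between two variables, however sharply bent, is close to a composition of maps that are each close to the identity. The slope of the composition stays positive even if the deviation of every factor from the identity is greatly magnified, or reversed.

The usual regularization $M+\varepsilon I$ also leads from sufficient matrices to $P$-matrices [2], but an exact answer may require exponentially small $\varepsilon$. The closest earlier reduction is that of Borzechowski, Fearnley, Gordon, Savani, Schnider and Weber [1], from generalized $P$-matrix LCPs with explicitly listed choices to ordinary ones. Theorem 3 strengthens the theorem of Ma, Végh and Vladu [17] that every class between $P$ and $P_0$ is co-NP-hard to recognize. Fu [8], improving on Toker, proved inapproximability of the real structured singular value when repeated parameters are allowed; $\rho$ is the case without repetitions. Both ARRIVAL and the $P$-matrix LCP lie in the class UEOPL [7], but we know of no earlier reduction between them.

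We write $L$ for the bit size of the input, $\mathbf 1$ for the all-one vector, and $t^+=\max\{t,0\}$. Absolute values, positive parts and inequalities of vectors are componentwise. The principal submatrix of $M$ on an index set $\mathcal S$ is $M_{\mathcal S}$.

Section 2 collects the matrix theory. Section 3 describes the reduction, and Section 4 proves the gap theorem and its consequences. Section 5 gives the algorithm and Section 6 treats nonlinear problems. A summary closes the paper.

## 2 Sufficient matrices and the sign-real spectral radius

**Definition 2.1** [3] *A vector $\mathbf a$ is strictly sign reversing for $M$ if $\mathbf a\,(M\mathbf a)\le\mathbf 0$ and $\mathbf a\,(M\mathbf a)\ne\mathbf 0$. The matrix $M$ is sufficient if neither $M$ nor $M^T$ has such a vector.*

A $P$-matrix has positive principal minors, and a $P_0$-matrix has nonnegative ones. The following characterizations are due to Fiedler and Pták.

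**Lemma 2.1** [2] *$M$ is not a $P$-matrix if and only if $\mathbf a\,(M\mathbf a)\le\mathbf 0$ for some $\mathbf a\neq\mathbf 0$. It is not a $P_0$-matrix if and only if some $\mathbf a\ne\mathbf 0$ satisfies $a_i(M\mathbf a)_i<0$ whenever $a_i\neq0$.*

Thus $P$-matrices are sufficient, and sufficient matrices are $P_0$-matrices. An LCP with a $P$-matrix has exactly one solution [2].

The dual problem of Fukuda and Terlaky [10] is

$$\mathbf x+M^T\mathbf y=\mathbf 0,\qquad \mathbf q^T\mathbf y=-1,\qquad \mathbf x\,\mathbf y=\mathbf 0,\qquad \mathbf x,\mathbf y\ge\mathbf 0. \tag{2}$$

A solution of (2) proves that (1) has no solution.

**Definition 2.2** *An EP answer for $(M,\mathbf q)$ is a solution of (1), a solution of (2), or a strictly sign reversing vector for $M$ or $M^T$.*

An EP answer of polynomial size always exists [9]. For a sufficient matrix it is a primal or a dual solution.

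*Scaling* by a positive diagonal matrix $R$ replaces $(M,\mathbf q)$ by $(RMR^{-1},R\mathbf q)$. It preserves the three matrix classes above, and EP answers are carried back by multiplication with $R^{-1}$ or $R$.

**Definition 2.3** [18] *The sign-real spectral radius of $E\in\mathbb R^{N\times N}$ is*

$$\rho(E)=\max\{r\ge0:\ |E\mathbf z|\ge r|\mathbf z|\ \text{ for some }\mathbf z\ne\mathbf 0\}.$$

Rump showed that this is the largest absolute value of a real eigenvalue obtainable by changing the signs of rows of $E$. It is invariant under scaling. Directly from the definition, for $r>0$,

$$\rho(E)<r\iff I+\Theta E\text{ is nonsingular for every diagonal }\Theta\text{ with }|\Theta_{aa}|\le 1/r. \tag{3}$$

Let $\zeta(E)$ be the largest geometric mean of the numbers $|E_{ab}|$ along a directed cycle of indices, loops included.

**Lemma 2.2** [18] *We have $\zeta(E)\le(3+2\sqrt2)\rho(E)\le 6\rho(E)$ and $\rho(E)\le N\zeta(E)$.*

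For rational $E$ and $\tau>0$, a multiplicative shortest path computation decides whether $\zeta(E)\le\tau$. If so, it finds a scaling with $|(RER^{-1})_{ab}|\le\tau$ for all $a,b$. This takes polynomial time; see [17, Section 2.4].

**Lemma 2.3** *If $\rho(E)\le\delta$ with $0<\delta<1$, then $M=I+E$ is a $P$-matrix. Every diagonal entry of every complementary tableau of $M$ has absolute value in $[1-\delta,\,1/(1-\delta)]$.*

**Proof.** Fix $\mathcal S$ and $a\notin\mathcal S$. Let the diagonal of $\Theta$ be $1$ on $\mathcal S$, $\theta$ at $a$, and $0$ elsewhere. The function $\det(I+\Theta E)$ is affine in $\theta$, and by (3) it has no zero with $|\theta|<1/\delta$. Comparing its values at $1$ and $0$ gives

$$1-\delta\le \det M_{\mathcal S\cup\{a\}}/\det M_{\mathcal S}\le1+\delta.$$

By induction all principal minors are positive. Up to sign, the diagonal entries of the tableaux are these ratios and their reciprocals. ■

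On such a matrix a criss-cross algorithm makes only diagonal pivots, whatever its index selection rule. Moreover, the Cayley transform has sign-real spectral radius at most $\delta/(2-\delta)$. Indeed, $|E\mathbf a|\ge r|2\mathbf a+E\mathbf a|$ implies $|E\mathbf a|\ge\frac{2r}{1+r}|\mathbf a|$.

The next example, a variant of one in [18], shows the mechanism we shall use.

**Example 2.1** Let $c>0$, and let $E_{ab}=c$ for $b<a$ and $E_{ab}=-c$ for $b\ge a$. Put $t_a=c(z_1+\dots+z_a-z_{a+1}-\dots-z_N)$. Then

$$(E\mathbf z)_a=t_{a-1},\qquad t_a=t_{a-1}+2cz_a,\qquad t_N=-t_0.$$

If $|E\mathbf z|\ge r|\mathbf z|$ with $r>2c$, every $t_a$ is a positive multiple of $t_0$. This forces $t_0=0$ and $\mathbf z=\mathbf 0$. Hence $\rho(E)\le2c$, although $\|E\|_\infty=Nc$.

## 3 The subdivision of complementarity conditions

### 3.1 Almost complementary solutions and terminal tableaux

We first show that complementarity may be replaced by a strictly monotone relation.

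**Definition 3.1** *A pair $(\mathbf u,\mathbf v)$ is an $\varepsilon$-solution if $\mathbf 0\le\mathbf v-M\mathbf u-\mathbf q\le\varepsilon\mathbf 1$ and, for every $i$, one of the following holds:*

- *$u_i=v_i=0$;*
- *$u_iv_i<0$, and the negative variable has absolute value at most $\varepsilon$ times the positive one.*

No bound on the size of $\mathbf u$ and $\mathbf v$ is assumed.

**Lemma 3.1** *For rational $M$ and $\mathbf q$ one can compute in polynomial time a rational $0<\varepsilon\le1/2$ with the following property. Given the set of positive variables of any $\varepsilon$-solution, an EP answer can be computed in polynomial time.*

**Proof.** For a set $B$ of columns of $[-M,\ I]$ consider the linear programs

$$\min\{\|B\mathbf x-\mathbf q\|_\infty:\ \mathbf x\ge\mathbf 0\},\qquad \min\{\|B\mathbf x\|_\infty:\ \mathbf x\ge\mathbf 0,\ \mathbf 1^T\mathbf x=1\}. \tag{4}$$

By Cramer's rule there is a number $\mu=2^{-\mathrm{poly}(L)}\le1$, independent of $B$, such that each optimal value is zero or at least $\mu$. Let $c\ge1$ be the largest absolute value of an entry of $[-M,\ I]$, and put

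$$\varepsilon=\frac{\mu^2}{4c(\|\mathbf q\|_\infty+1)}.$$

Let $B$ consist of the columns of the positive variables of an $\varepsilon$-solution, and let $\mathbf w$ be their values. The set $B$ contains at most one column of each complementary pair, and

$$\|B\mathbf w-\mathbf q\|_\infty\le\varepsilon(1+c\|\mathbf w\|_1).$$

If the first program in (4) has value zero, it yields a solution of (1). Otherwise $\|\mathbf w\|_1\ge\mu/(2c\varepsilon)$, and so

$$\frac{\|B\mathbf w\|_\infty}{\|\mathbf w\|_1}\le c\varepsilon+\frac{2c\varepsilon(\|\mathbf q\|_\infty+1)}{\mu}<\mu .$$

The second program then has value zero. The support of a vertex of $\{\mathbf x\ge\mathbf 0: B\mathbf x=\mathbf 0,\ \mathbf 1^T\mathbf x=1\}$ is a minimal dependent set $\mathcal C$ of columns. Its dependence has positive coefficients.

*Finding a basis.* Remove one column from $\mathcal C$, say the one in pair $r$. Extend the remaining independent set by adding, for each unrepresented pair $j$, one of its two columns that preserves independence.

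Suppose neither column can be added. Then both lie in the span of the current set. Hence $-M\mathbf a+\mathbf b=\mathbf 0$ has a solution with $a_j=1$, $b_j=-1$, and all other nonzero variables in the current set. This $\mathbf a$ is strictly sign reversing, and we stop.

Otherwise we obtain a complementary basis. Write its equations as $\boldsymbol\xi=\bar{\mathbf q}+T\boldsymbol\nu$, where $\xi_j$ and $\nu_j$ are the basic and the nonbasic variable of pair $j$. The removed variable is $\nu_r$. Column $r$ of $T$ describes the dependence of $\mathcal C$. Thus $T_{rr}=0$ and $T_{jr}\ge0$, with $T_{jr}>0$ exactly when the column of $\xi_j$ belongs to $\mathcal C$.

*Checking the signs.* For each $j\ne r$ we make the usual sign test of the EP criss-cross method [4, 9]. Let $\mathbf p$ be supported on $\{r,j\}$, with $p_j=1$.

- If $T_{jr}>0$ and $T_{rj}\ge0$, take $p_r=-(|T_{jj}|+1)/T_{jr}$. Then $\mathbf p$ is strictly sign reversing for $T$.
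- If $T_{jr}=0$ and $T_{rj}\ne0$, take $p_r=-(|T_{jj}|+1)/T_{rj}$. Then $\mathbf p$ is strictly sign reversing for $T^T$.

In the first case, $(\boldsymbol\nu,\boldsymbol\xi)=(\mathbf p,T\mathbf p)$ solves the homogeneous system and gives a strictly sign reversing vector for $M$. In the second case, write the linear form $\mathbf p^T(\boldsymbol\xi-T\boldsymbol\nu)$ as $\mathbf y^T(\mathbf v-M\mathbf u)$. Then $\mathbf y\,(M^T\mathbf y)=\mathbf p\,(T^T\mathbf p)$, so $\mathbf y$ is strictly sign reversing for $M^T$.

*The terminal row.* If no test stops us, then for every $j$ either $T_{jr}>0>T_{rj}$ or both entries vanish. Row $r$ has the form

$$\xi_r-\sum_jT_{rj}\nu_j=\mathbf x^T\mathbf u+\mathbf y^T\mathbf v,\qquad \mathbf x=-M^T\mathbf y,$$

where $\mathbf x,\mathbf y\ge\mathbf 0$ and $\mathbf x\,\mathbf y=\mathbf 0$.

Every variable with a nonzero coefficient here is the partner of a variable of $\mathcal C$. It is therefore negative at the $\varepsilon$-solution. At that point,

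$$\mathbf y^T\mathbf q\le\mathbf y^T(\mathbf v-M\mathbf u)<0.$$

A positive multiple of $(\mathbf x,\mathbf y)$ solves (2). ■

### 3.2 The subdivided problem

Let $k\ge2$ be an integer, and put $\delta=1/k$ and $\gamma=\delta/8$.

If $I+M$ is singular, a nonzero vector in its kernel is strictly sign reversing for $M$, and we stop. Otherwise let $C=(I+M)^{-1}$. If $\zeta(C)\le6$, scale $(M,\mathbf q)$ so that $|C_{ij}|\le6$ for all $i,j$. We keep the names $M,\mathbf q,C$ for the scaled data.

Take $\varepsilon$ from Lemma 3.1. Any smaller positive rational of polynomial size would also do. Put

$$\mathbf q^\circ=\mathbf q+\tfrac\varepsilon2\mathbf 1,\qquad \alpha=1/\max\{1,\|C\mathbf q^\circ\|_\infty\}.$$

Let $m$ be the least integer with $(1+\gamma/2)^m\ge1/\varepsilon$, and put $\Gamma=2(1+2\gamma)^{2m}$. Let $m_0$ be the least positive integer with

$$\frac\alpha2\left((1+\gamma/2)^{m_0}-1\right)\ge\frac{2\Gamma\|M\|_\infty}{\varepsilon}. \tag{5}$$

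The new variables form $n+1$ chains. Chain $0$ consists of $z_{0,l}$ for $1\le l\le m_0$; it generates a large multiple of $\mathbf q^\circ$. For $1\le i\le n$, chain $i$ consists of $z_{i,l}$ for $1\le l\le2m$; it replaces the $i$-th complementarity condition.

We have $m=O(k\log(1/\varepsilon))$ and $\log\Gamma=O(\log(1/\varepsilon))$. Hence the number of variables satisfies

$$N=m_0+2nm\le k\,Q(L)$$

for a fixed integer polynomial $Q\ge2$.

Define the following linear functions of $\mathbf z$:

$$\omega=\alpha\gamma\sum_lz_{0,l},\qquad s_i=\gamma\sum_lz_{i,l}\quad(i\ge1),\qquad \mathbf u=C(\mathbf s-\omega\mathbf q^\circ),\qquad \mathbf v=\mathbf s-\mathbf u,$$

$$t_{0,0}=0,\qquad t_{i,0}=-v_i\quad(i\ge1),\qquad t_{i,l}=t_{i,l-1}+\gamma z_{i,l}.$$

For every $\mathbf z$ they satisfy

$$\mathbf v=M\mathbf u+\omega\mathbf q^\circ,\qquad t_{i,2m}=u_i\quad(i\ge1). \tag{6}$$

Let $\sigma_{i,l}=-1$ if $i\ge1$ and $l>m$, and let $\sigma_{i,l}=1$ otherwise. The matrix $E$ is defined by

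$$(E\mathbf z)_{i,l}=-\sigma_{i,l}\,t_{i,l-1}. \tag{7}$$

Figure 1 shows how it is used.

```text
Input: rational M and q, an integer k ≥ 2.
Begin
   If I + M is singular then Stop: M is not sufficient.
   Scale the data if ζ(C) ≤ 6, and construct E by (7).
   Choose any diagonal D and vector r with entries in [1/2, 2].
   Obtain a solution z of LCP(D + E, −r),
      or a vector z ≠ 0 with |Ez| ≥ |z|/k.
   If z is a solution then
      apply Lemma 3.1 to {u_i : v_i(z) < 0} ∪ {v_i : v_i(z) > 0}.
   Else
      u(z) is strictly sign reversing for M.
   Endif
   Undo the scaling.
End
```

Figure 1: Computing an EP answer from the subdivided problem.

### 3.3 Auxiliary lemmas

**Lemma 3.2** *If $\mathbf z\ne\mathbf 0$ and $|E\mathbf z|\ge\delta|\mathbf z|$, then $\mathbf u=\mathbf u(\mathbf z)$ is nonzero, and $u_i(M\mathbf u)_i<0$ whenever $u_i\ne0$.*

**Proof.** By (7), $|\gamma z_{i,l}|\le|t_{i,l-1}|/8$. Thus each $t_{i,l}$ is a positive multiple of $t_{i,l-1}$, and a chain that starts at zero has only zero variables.

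In particular $\omega=0$. By (6), $\mathbf v=M\mathbf u$ and $u_i=-g_iv_i$ with $g_i>0$. Finally $\mathbf v\ne\mathbf 0$, since otherwise every chain would start at zero. ■

**Lemma 3.3** *If $M$ is a $P_0$-matrix, then $\rho(E)<\delta$ and $|E_{ab}|\le\delta$ for all $a,b$.*

**Proof.** The first claim follows from Lemmas 3.2 and 2.1.

For the second we use $\rho(C)\le1$, as in [17]. To see this, suppose $|C\mathbf x|\ge r|\mathbf x|$ with $r>1$ and $\mathbf x\ne\mathbf 0$. Then $\mathbf a=C\mathbf x$ satisfies $|\mathbf a+M\mathbf a|\le|\mathbf a|/r$, contrary to Lemma 2.1.

Hence $\zeta(C)\le6$, and the scaling was carried out. For $i,j\ge1$, the coefficient of a variable of chain $j$ in $t_{i,l}$ is $\gamma C_{ij}$ or $\gamma(C_{ij}-1)$. Its absolute value is at most $7\gamma$. All other coefficients have absolute value at most $\gamma$, by the choice of $\alpha$. ■

**Lemma 3.4** *Let $D$ be diagonal, and let its diagonal entries and the entries of $\mathbf r$ lie in $[1/2,2]$. If $\mathbf z$ solves $\mathrm{LCP}(D+E,-\mathbf r)$, then there is an $\varepsilon$-solution $(\mathbf u',\mathbf v')$ in which $\mathbf v'$ is a positive multiple of $\mathbf v(\mathbf z)$.*

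**Proof.** Write $d_{i,l}$ for the diagonal entries of $D$. The complementarity conditions say

$$z_{i,l}=(\sigma_{i,l}t_{i,l-1}+r_{i,l})^+/d_{i,l}. \tag{8}$$

In chain $0$ this gives $t_{0,l}+\frac12\ge(1+\gamma/2)(t_{0,l-1}+\frac12)$. Hence $\omega>0$, and $\omega\ge2\Gamma\|M\|_\infty/\varepsilon$ by (5).

For $i\ge1$ let $\varphi_i$ be the composition of the $2m$ maps

$$t\mapsto t+\gamma(\sigma_{i,l}t)^+/d_{i,l},\qquad l=1,\dots,2m.$$

Each of the first $m$ maps fixes negative numbers and multiplies positive numbers by at least $1+\gamma/2$. Each of the last $m$ maps fixes positive numbers and multiplies negative numbers by a factor in $[3/4,\,1-\gamma/2]$. Therefore

$$\varphi_i(t)\ge t/\varepsilon\quad(t>0),\qquad \varphi_i(0)=0,\qquad \varepsilon t\le\varphi_i(t)<0\quad(t<0). \tag{9}$$

Each map has Lipschitz constant at most $1+2\gamma$. It differs by at most $4\gamma$ from the actual step determined by (8). Summing the propagated errors and using (6), we get

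$$|u_i-\varphi_i(-v_i)|\le4\gamma\sum_{j<2m}(1+2\gamma)^j\le\Gamma .$$

Put $v_i'=v_i/\omega$ and $u_i'=\varphi_i(-v_i)/\omega$. Then

$$\mathbf v'-M\mathbf u'-\mathbf q=\tfrac\varepsilon2\mathbf 1+M(\mathbf u/\omega-\mathbf u'),$$

and the last term has maximum norm at most $\varepsilon/2$. Together with (9), this proves the lemma. ■

## 4 EP theorems and the gap theorem

**Theorem 1** *Let $M,\mathbf q$ be rational, let $k\ge2$ be an integer, and let $\delta=1/k$. In time polynomial in $L$ and $k$ one can find either an EP answer, or a rational matrix $E$ of order $N\le kQ(L)$ with the following properties.*

1. *If $M$ is a $P_0$-matrix, in particular if it is sufficient, then $\rho(E)<\delta$ and $|E_{ab}|\le\delta$ for all $a,b$.*
2. *Every rational $\mathbf z\ne\mathbf 0$ with $|E\mathbf z|\ge\delta|\mathbf z|$ yields, in polynomial time, a strictly sign reversing vector for $M$.*
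3. *Let $D$ be any diagonal matrix with $D_{aa}\in[1/2,2]$, and let $\mathbf r\in[1/2,2]^N$. Every rational solution of $\mathrm{LCP}(D+E,-\mathbf r)$ yields, in polynomial time, an EP answer for $(M,\mathbf q)$.*

**Proof.** Use the construction of Section 3.2, in which all numbers have polynomial size. The first two statements are Lemmas 3.3 and 3.2.

For the third, the signs of $\mathbf v(\mathbf z)$ determine the positive variables of the $\varepsilon$-solution in Lemma 3.4. Now apply Lemma 3.1. ■

**Theorem 2 (Gap theorem)** *Fix $0<\eta<1$.*

1. *Finding a primal or dual solution of a rational sufficient LCP is polynomial time equivalent to solving $\mathrm{LCP}(I+E,-\mathbf 1)$ for rational $E$ of order $N$ with*
$$\rho(E)<N^{\eta-1},\qquad |E_{ab}|\le N^{\eta-1}\ \text{ for all }a,b. \tag{10}$$
2. *Finding an EP answer for arbitrary rational data is polynomial time equivalent to the following task. Given any rational $E$ of order $N$, solve $\mathrm{LCP}(I+E,-\mathbf 1)$ or find $\mathbf z\neq\mathbf 0$ with $|E\mathbf z|\ge N^{\eta-1}|\mathbf z|$.*

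**Proof.** Apply Theorem 1 with $k=Q(L)^{\lceil1/\eta\rceil}$. Then $N^{1-\eta}\le k^{1-\eta}Q(L)\le k$, so $\delta\le N^{\eta-1}$. This gives both forward reductions.

Under (10), $I+E$ is a $P$-matrix by Lemma 2.3. This gives the converse in statement 1.

For the converse in statement 2, take an EP answer for $(I+E,-\mathbf 1)$ that is not a primal solution, and write $M=I+E$. The answer provides a nonzero $\mathbf a$ with $\mathbf a\,(M\mathbf a)\le\mathbf 0$, or a nonzero $\mathbf y$ with $\mathbf y\,(M^T\mathbf y)\le\mathbf 0$.

In the latter case, let $\mathcal S$ be the support of $\mathbf y$. Then $\mathbf y$ determines a nonnegative diagonal $G$ for which $M_{\mathcal S}+G$ is singular. A kernel vector, padded with zeros, gives such an $\mathbf a$ again. Finally, $\mathbf a\,(M\mathbf a)\le\mathbf 0$ implies $|E\mathbf a|\ge|\mathbf a|$. ■

By statement 2, an EP algorithm need not certify that the matrix is outside the sufficient class. It is enough to certify that the matrix is outside a far smaller class around the identity.

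**Corollary 4.1** *Fix $0<\eta<1$. Let the diagonal of $D$ and the vector $\mathbf r$ have a polynomial time samplable distribution on rational vectors with entries in $[1/2,2]$. Suppose that some algorithm, for every $E$ satisfying (10), solves $\mathrm{LCP}(D+E,-\mathbf r)$ in polynomial time with at least inverse polynomial probability. Then every rational sufficient LCP, or its dual, can be solved in expected polynomial time.*

**Proof.** Construct $E$ as in Theorem 2. Repeat the algorithm with fresh samples, cutting off each run at its time bound, until it returns a verified solution. Then apply statement 3 of Theorem 1. ■

The sampled matrices in this proof are all $P$-matrices, because $\rho(D^{-1}E)\le2\rho(E)<2\delta\le1$.

The construction also preserves the failure of the $P_0$ property.

**Theorem 3** *Fix $0<\eta<1$. It is co-NP-hard to distinguish rational matrices $E$ satisfying (10) from those for which $I+E$ has a negative principal minor. Consequently, approximating $\rho(E)$ within a factor $N^{1-\eta}$ is NP-hard.*

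**Proof.** Recognizing $P_0$-matrices is co-NP-complete [21]. Let $M$ be an instance. If $I+M$ is singular, then $M$ is not a $P_0$-matrix. Otherwise construct $E$ with $\mathbf q=\mathbf 0$ and with $k$ chosen as in Theorem 2.

We choose $\varepsilon$ with the help of the expansion

$$\det(M+\operatorname{diag}\mathbf d)=\sum_{\mathcal T}\det M_{\mathcal T}\prod_{i\notin\mathcal T}d_i .$$

Suppose that $d_i=\varepsilon$ on a set $\mathcal S$ and $d_i=1/\varepsilon$ elsewhere. Then the sum is a positive multiple of $\sum_{\mathcal T}\varepsilon^{|\mathcal S\triangle\mathcal T|}\det M_{\mathcal T}$. Take $\varepsilon=2^{-\mathrm{poly}(L)}$ so small that this has the sign of $\det M_{\mathcal S}$ whenever that minor is nonzero.

If $M$ is a $P_0$-matrix, then (10) holds. Suppose it is not. Comparing $\mathcal S=\emptyset$ with the index set of a negative minor, we find by continuity numbers $g_i\in[\varepsilon,1/\varepsilon]$ and a vector $\mathbf u\ne\mathbf 0$ with

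$$\mathbf v=M\mathbf u,\qquad u_i=-g_iv_i .$$

By the choice of $m$, there are $\theta_{i,l}\in[0,1)$ with $\prod_l(1+\gamma\sigma_{i,l}\theta_{i,l})=g_i$. Set chain $0$ to zero. In the other chains start from $t_{i,0}=-v_i$ and put $z_{i,l}=\theta_{i,l}\sigma_{i,l}t_{i,l-1}$.

Then $\mathbf s=\mathbf u+\mathbf v=(I+M)\mathbf u\ne\mathbf 0$. So $\mathbf z\ne\mathbf 0$, and $\mathbf u,\mathbf v$ agree with the linear functions of Section 3.2. Whenever $z_a\ne0$,

$$z_a(\mathbf z+E\mathbf z)_a=z_a^2(1-1/\theta_a)<0 .$$

Hence $I+E$ is not a $P_0$-matrix, and $\rho(E)\ge1$. ■

## 5 An algorithm below the gap

We now bound the handicap of a suitably scaled $I+E$ in terms of $N\rho(E)$. The *handicap* of $M$ is the least $\kappa\ge0$ such that, for all $\mathbf a$,

$$\mathbf a^TM\mathbf a+4\kappa\sum_i\big(a_i(M\mathbf a)_i\big)^+\ge0 .$$

An LCP with finite handicap $\kappa$ can be solved in time polynomial in $L$ and $\kappa$, without knowing $\kappa$ [16], [17, Theorem 1.2].

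For a matrix $H$ and a number $\tau>0$, the *weight* of a walk on the indices is the product of $|H_{ab}|/\tau$ over its edges. Let $W(H)$ be the supremum of these weights, the empty walk having weight one. The idea of tracking such weights while the matrix changes is taken from [17]. We need the following estimate for a single rank-one update.

**Lemma 5.1** *Let $0<\tau\le1/2$ and $\zeta(H)\le\tau/4$. Suppose that $H'_{ab}=H_{ab}-\theta H_{ak}H_{kb}$ for a fixed index $k$ and some $|\theta|\le2$. Then*

$$W(H')\le(1+20\tau)W(H).$$

**Proof.** Write $W=W(H)$. In $H$, a closed walk of length $\ell$ has weight at most $4^{-\ell}$, so $W$ is finite.

Fix a walk $a_0,\dots,a_\ell$. For $1\le i,j\le\ell$, let $P_i$ be the weight in $H$ of $a_0,\dots,a_{i-1},k$. Let $S_j$ be the weight in $H$ of $k,a_j,\dots,a_\ell$.

The product $P_iS_j$ is the weight of a walk. If $i>j$, it also equals the weight of the fixed walk times that of the closed walk $k,a_j,\dots,a_{i-1},k$. Hence

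$$P_iS_j\le W\min\{1,4^{-(i-j)}\}. \tag{11}$$

Expand the weight of the fixed walk in $H'$. Each term replaces some set of edges by detours through $k$, with a factor at most $2\tau\le1$ per detour.

Suppose that the first replaced edge is number $i$ and the last is number $i+g$. There are at most $2^g$ such sets. The part between the first and last detours is a closed walk of length at least $g$. The weight in $H'$ is therefore at most

$$W+2\tau\sum_{g\ge0}2^{-g}\sum_iP_iS_{i+g}. \tag{12}$$

Fix $g$, put $w_i=P_iS_{i+g}$, and let $i^*$ maximize $w_i$. By (11),

$$w_i^2\le w_iw_{i^*}=(P_iS_{i^*+g})(P_{i^*}S_{i+g})\le W^2\min\{1,4^{-(|i-i^*|-g)}\}.$$

Thus $\sum_iw_i\le(2g+3)W$. Since $\sum_{g\ge0}2^{-g}(2g+3)=10$, the claim follows from (12). ■

**Theorem 4** *There is an algorithm that solves $\mathrm{LCP}(I+E,\mathbf q)$, for rational data of order $N$ with $\rho(E)<1$, in time $2^{O(N\rho(E))}\,\mathrm{poly}(L)$.*

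**Proof.** Write $\rho=\rho(E)$ and $M=I+E$. Run the method below in parallel with an enumeration of all complementary bases. The enumeration meets the bound when $\rho>1/100$, so assume $\rho\le1/100$.

If $\zeta(E)=0$, then $E$ is strictly triangular after reordering the indices, and substitution solves the problem. Otherwise use the least power of two that is at least $\zeta(E)$ as the bound in the scaling. By Lemma 2.2, the scaled entries satisfy $|E_{ab}|\le12\rho$. Put $\tau=48\rho$, so that $W(E)=1$.

For diagonal $\Theta$ with entries in $[0,1]$, define $H_\Theta=E(I+\Theta E)^{-1}$. For every diagonal $\Theta'$,

$$I+\Theta'H_\Theta=\big(I+(\Theta+\Theta')E\big)(I+\Theta E)^{-1}.$$

By (3), this gives $\rho(H_\Theta)\le2\rho$. Hence $\zeta(H_\Theta)\le\tau/4$ and $|(H_\Theta)_{kk}|\le2\rho$.

Raising $\Theta_{kk}$ from $0$ to $t\le1$ changes $H_\Theta$ as in Lemma 5.1, with $\theta=t/(1+t(H_\Theta)_{kk})$. Applying the lemma $N$ times gives $W(H_\Theta)\le e^{20\tau N}$. Therefore

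$$\|(I+\Theta E)^{-1}\|_\infty=\|I-\Theta H_\Theta\|_\infty\le1+N\tau e^{20\tau N}\le e^{21\tau N}=:\beta. \tag{13}$$

Let $\|\mathbf a\|_\infty=1$ and $\mathbf b=M\mathbf a$. Coordinate $i$ of $(I+\Theta E)\mathbf a$ is $(1-\Theta_{ii})a_i+\Theta_{ii}b_i$. We can choose $\Theta_{ii}\in[0,1]$ so that its absolute value is at most $\sqrt{(a_ib_i)^+}$. Then (13) implies $\max_ia_ib_i\ge\beta^{-2}$.

Since $|\mathbf a^T\mathbf b|\le N(N+1)$, the handicap of $M$ is at most $N(N+1)\beta^2$. The interior point algorithm quoted above now gives the stated running time. ■

## 6 Nonlinear complementarity problems

Subdivision also applies to monotone relations with exponentially many bends. Consider the problem

$$\mathbf v=\mathbf f(\mathbf u)+M\mathbf u+\mathbf q,\qquad\mathbf u\,\mathbf v=\mathbf 0,\qquad\mathbf u,\mathbf v\ge\mathbf 0, \tag{14}$$

where $M$ is a rational $P_0$-matrix, $\mathbf q$ is rational, and $\mathbf f(\mathbf u)=(f_1(u_1),\dots,f_n(u_n))$. This is a complementarity version of the network equations of Sandberg and Willson [20].

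**Definition 6.1** *A succinct increasing function is given by a Boolean circuit that computes integers $0=f(0)<f(1)<\dots<f(2^\lambda)$ from the binary form of the argument. It is linear between consecutive integers and has slope one outside $[0,2^\lambda]$.*

Translating the circuit directly into an LCP need not produce a sufficient matrix. Most complementary bases describe gate states that never occur together, and sufficiency concerns those bases too. The next definition accounts for all of them.

**Definition 6.2** *A piecewise linear circuit is an acyclic circuit whose gates are rational affine functions and positive parts. A formal Jacobian is the matrix of the linear map obtained by deleting all constant terms and replacing each positive part by multiplication with its own number in $[0,1]$. For one input and one output, we call it a formal slope.*

Since $\max\{a,b\}=a+(b-a)^+$, formal slopes in $[-1,1]$ are preserved by maxima, minima, negation and the addition of constants.

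### 6.1 Auxiliary lemmas

The first lemma is the known passage from piecewise linear circuits to LCPs; see Griewank, Bernt, Radons and Streubel [11].

**Lemma 6.1** *Let a piecewise linear circuit compute $F:\mathbb R^n\to\mathbb R^n$, and let all its formal Jacobians be nonsingular. Then $F$ has a unique zero, and finding it reduces in polynomial time to a $P$-matrix LCP.*

**Proof.** Let $\mathbf z$ collect the outputs of the positive part gates. Then

$$\mathbf z=(\mathbf c+U\mathbf x+K\mathbf z)^+,\qquad F=\mathbf b+J\mathbf x+Y\mathbf z,$$

with $K$ strictly lower triangular. The matrix $J$ is a formal Jacobian, so it is nonsingular. Eliminating $\mathbf x$ from $F=\mathbf 0$ gives $\mathbf z=(\mathbf c'+V\mathbf z)^+$, where $V=K-UJ^{-1}Y$. This is $\mathrm{LCP}(I-V,-\mathbf c')$.

Suppose $\mathbf z\,(\mathbf z-V\mathbf z)\le\mathbf 0$. Then $\mathbf z=\Theta V\mathbf z$ for a diagonal $\Theta$ with entries in $[0,1]$. The vector $-J^{-1}Y\mathbf z$ lies in the kernel of the corresponding formal Jacobian, so it is zero. Thus $\mathbf z=\Theta K\mathbf z$, which forces $\mathbf z=\mathbf 0$. By Lemma 2.1, $I-V$ is a $P$-matrix. ■

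The next proof combines the Faber–Schauder expansion, the familiar folding construction of sawtooth functions (see [22]), and the evaluation of Boolean gates by minima and maxima. Its point is that the formal slopes do not grow with the size of the Boolean computation.

**Lemma 6.2** *Let $\Lambda\ge2$ be a power of two, and let $\alpha>0$ be rational. Let $g$ be $\alpha$-Lipschitz, constant on $(-\infty,0]$ and on $[\Lambda,\infty)$, and exactly computable at rationals in polynomial time. In time polynomial in $p$ and the size of the data, one can construct a piecewise linear circuit for a function $\tilde g$ with*

$$|\tilde g-g|\le2\alpha\Lambda2^{-p},$$

*all of whose formal slopes have absolute value at most $(p+1)\alpha$.*

**Proof.** Dividing the argument and the value by $\Lambda$, we may work on $[0,1]$. For an input $t$, put $x=a_0=\min\{1,t^+\}$. For $0\le l<p$ compute

$$s_l=2^{-l-1}-a_l,\qquad a_{l+1}=2^{-l-1}-|s_l| .$$

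Then $h_l:=a_{l+1}$ is the distance from $x$ to $2^{-l}\mathbb Z$, and $|s_l|$ is the distance from $x$ to the odd multiples of $2^{-l-1}$.

The linear interpolation of $g$ at the multiples of $2^{-p}$ has error at most $\alpha2^{-p}$. It equals

$$g(0)+(g(1)-g(0))x+\alpha\sum_{l<p}c_lh_l . \tag{15}$$

Here $c_l\in[-1,1]$ is constant on each dyadic interval of length $2^{-l}$. It is computed from the values of $g$ at the endpoints and the midpoint of that interval.

In the interior of such an interval, the signs of $s_0,\dots,s_{l-1}$ form its Gray code, and $|s_j|\ge h_l$ for $j<l$. Approximate $c_l$ within $2^{-p}$ by $\sum_{r=1}^p2^{-r}b_{l,r}$, where $b_{l,r}=\pm1$. Each $b_{l,r}$ is computed from the Gray code by a Boolean circuit of polynomial size.

Evaluate this circuit on the real numbers $s_j$. Use minimum, maximum and negation for AND, OR and NOT, and use $\pm h_l$ for the constants. Its output $o$ has sign $b_{l,r}$ and satisfies $|o|\ge h_l$. Hence

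$$\max\{-h_l,\min\{h_l,o\}\}=b_{l,r}h_l .$$

This also holds at the endpoints of the interval, where both sides vanish.

The left-hand side has all formal slopes in $[-1,1]$. Substituting it into (15) gives formal slopes of absolute value at most $(p+1)\alpha$. The additional error is at most $\alpha2^{-p}\sum_l2^{-l-1}\le\alpha2^{-p}$. ■

**Lemma 6.3** *Let $f$ be a succinct increasing function, and let $\Lambda\ge\max\{2,f(2^\lambda)\}$ be a power of two. In time polynomial in $p$ and the size of the data, one can construct a piecewise linear circuit for a function $\tilde f$ with $|\tilde f-f|\le8\Lambda^22^{-p}$, all of whose formal slopes are positive.*

**Proof.** Put $\alpha=1/(2p+2)$ and

$$\tau_j=\min\{1,\ ((1+\alpha)^j-1)/\Lambda\},\qquad f^{(j)}(t)=t+\tau_j(f(t)-t).$$

Let $\ell$ be the first index with $\tau_\ell=1$. Then $\ell=O(p\log\Lambda)$ and $(1+\alpha)^\ell\le4\Lambda$.

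Every slope $s$ of $f$ lies in $[1,\Lambda]$, and $\tau_{j+1}-\tau_j\le\alpha(\tau_j+1/\Lambda)$. Consequently,

$$1\le\frac{1+\tau_{j+1}(s-1)}{1+\tau_j(s-1)}\le1+\alpha .$$

It follows that $f^{(j+1)}\circ(f^{(j)})^{-1}=\mathrm{id}+g_j$, where $g_j$ satisfies the assumptions of Lemma 6.2. The inverse is evaluated by binary search. The composition of these $\ell$ maps is $f$.

Let $\tilde f$ be the composition of the maps $\mathrm{id}+\tilde g_j$. Each has formal slopes in $[1/2,3/2]$, so the formal slopes of $\tilde f$ are positive. The exact maps are $(1+\alpha)$-Lipschitz. The total error is therefore at most

$$2\alpha\Lambda2^{-p}\sum_{j<\ell}(1+\alpha)^j\le8\Lambda^22^{-p}.\qquad\blacksquare$$

### 6.2 The reductions

**Theorem 5** *Let $M$ be a rational $P_0$-matrix, let $\mathbf q$ be rational, and let $f_1,\dots,f_n$ be succinct increasing functions. Then (14) has a unique solution. Computing it exactly reduces in polynomial time to one $P$-matrix LCP. For any fixed $0<\eta<1$, this can be taken to be $\mathrm{LCP}(I+E,-\mathbf 1)$ with $E$ satisfying (10).*

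**Proof.** Through $\mathbf u=\mathbf x^+$ and $\mathbf v=\mathbf x^+-\mathbf x$, the solutions of (14) correspond to the zeros of

$$F(\mathbf x)=\mathbf f(\mathbf x^+)+M\mathbf x^++\mathbf q+\mathbf x-\mathbf x^+ .$$

Replace each $f_i$ by $\tilde f_i$ from Lemma 6.3, and use a single gate for each $x_i^+$. Every formal Jacobian of the resulting circuit has the form

$$(G+M)\Theta+I-\Theta, \tag{16}$$

where $G$ is positive diagonal and $\Theta$ is diagonal with entries in $[0,1]$.

The determinant of (16) is a convex combination of principal minors of $G+M$. Since $M$ is a $P_0$-matrix, it is positive, and it is at least one if all $G_{ii}\ge1$. By Lemma 6.1, the zero $\tilde{\mathbf x}$ of the circuit is obtained from a $P$-matrix LCP.

For any two points, $F(\mathbf x)-F(\mathbf x')$ equals a matrix (16) with $1\le G_{ii}\le\Lambda$, applied to $\mathbf x-\mathbf x'$. Here $\Lambda=2^{\mathrm{poly}(L)}$ is a common bound for all the $f_i$. Cramer's rule gives

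$$\|\mathbf x-\mathbf x'\|_\infty\le2^{\mathrm{poly}(L)}\|F(\mathbf x)-F(\mathbf x')\|_\infty .$$

Also $\|F(\tilde{\mathbf x})\|_\infty\le8\Lambda^22^{-p}$. Thus, as $p\to\infty$, the points $\tilde{\mathbf x}$ converge to a zero $\mathbf x^*$ of $F$. This zero is unique, and $\|\tilde{\mathbf x}-\mathbf x^*\|_\infty\le2^{\mathrm{poly}(L)-p}$.

The point $\mathbf x^*$ solves the nonsingular linear system of one affine piece of $F$. Its coordinates are therefore rationals of size polynomial in $L$. For a sufficiently large polynomial $p$, continued fractions recover them from $\tilde{\mathbf x}$. The last assertion follows from Theorem 2. ■

A simpler use of formal slopes handles ARRIVAL [5]. In this problem every vertex of a directed graph has a first and a second outgoing edge. A train starts at a vertex $o$, and on successive visits to a vertex it uses these edges alternately. The question is whether it reaches a given vertex $d$. We use the discounted flow equation introduced by Haslebacher [13].

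**Corollary 6.1** *ARRIVAL reduces in polynomial time to a $P$-matrix LCP.*

**Proof.** Call $d$, and every vertex from which $d$ is unreachable, a terminal. We may assume that $o$ is one of the $n$ other vertices. Every successor of a vertex visited infinitely often would itself be visited infinitely often, so the train reaches a terminal. It repeats no state, and hence makes at most $n2^n$ moves. Let $\mathbf x^*$ count its visits to the nonterminal vertices.

Choose a power of two $\Lambda>n2^n$, and put $\beta=1-1/\Lambda$. Define

$$h(t)=\tfrac12\big(t+\operatorname{dist}(\min\{\Lambda,t^+\},\,2\mathbb Z)\big).$$

Then $h(j)=\lceil j/2\rceil$ for integers $0\le j\le\Lambda$. The folding used in Lemma 6.2 computes $h$ exactly, with formal slopes in $[0,1]$. Both $h(t)$ and $t-h(t)$ are nondecreasing.

Let $A_1$ and $A_2$ be the $0/1$ matrices of the first and second edges between nonterminal vertices, with columns indexed by tails. Let $\mathbf e_o$ be the unit vector of $o$, and put

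$$\Phi(\mathbf x)=\mathbf e_o+\beta\big(A_1h(\mathbf x)+A_2(\mathbf x-h(\mathbf x))\big),$$

where each $h(x_i)$ is computed once. The formal Jacobians of $\Phi$ have $\ell_1$ operator norm at most $\beta<1$. Hence Lemma 6.1 applies to $\mathbf x-\Phi(\mathbf x)$.

The map $\Phi$ is monotone and sends the box $[\mathbf 0,\mathbf x^*]$ into itself. Its unique fixed point $\mathbf x$ therefore lies in this box. Assign flow $h(x_i)$ to the first edge of vertex $i$, and $x_i-h(x_i)$ to the second. An edge not used by the train receives no flow.

Summing the equations $\mathbf x=\Phi(\mathbf x)$ shows that the total flow into the terminals is

$$\big(1-(1-\beta)\mathbf 1^T\mathbf x\big)/\beta>0 .$$

Thus exactly one terminal receives positive flow, and it is the one reached by the train. ■

## 7 Summary

We have shown that the general sufficient LCP is already as hard as it can be on matrices $I+E$ with $\rho(E)<N^{\eta-1}$, for any fixed $0<\eta<1$. On these matrices no exchange pivot is needed, and every diagonal pivot element is almost one in absolute value. The reduction has an EP form and tolerates constant-factor noise in the diagonal part and the right-hand side. It also extends to succinct separable nonlinear problems. In contrast, problems with $\rho(E)=O(\log N/N)$ are polynomially solvable.

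These results do not decide whether sufficient LCPs can be solved in polynomial time. They show that it is enough to decide this under condition (10). The reduction requires the entries of $E$ to be exact. Also, the bound on pivot elements does not bound the other entries of a tableau, so it does not by itself imply numerical stability.
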